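# Short proofs of duality and existence for Orlicz-space regularized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the results of Lorenz and Mahler on optimal transport regularized by a Young's function. Strong duality and primal attainment follow from one algebraic Hahn–Banach extension, which turns out to be the optimal plan. The proof covers exactly those costs and regularizers for which the duality theorem is true for all marginals. For $L^p$ regularization, we show that cutting off the dual variables from below lowers the dual objective. This yields existence and $L^q$ regularity of dual solutions in one step, and for all $p>1$ instead of $p\ge2$.

## 1 Introduction

Let $\Omega_1,\Omega_2\subset\mathbb R^n$ be compact sets of positive Lebesgue measure, and let $\mu_1,\mu_2$ be finite positive measures on them with equal mass. Put $\Omega:=\Omega_1\times\Omega_2$. By a *plan* we mean a density $0\le\pi\in L^1(\Omega)$ with marginals $\mu_1$ and $\mu_2$. Given a Borel cost $c:\Omega\to\mathbb R$, a parameter $\gamma>0$ and a convex function $\Phi$, the regularized transport problem is
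$$
\inf_{\pi\text{ plan}}J(\pi),\qquad J(\pi):=\int_\Omega\big(c\,\pi+\gamma\,\Phi(\pi)\big)\,dx. \tag{P}
$$
Lorenz and Mahler [7, 8] studied (P) for quasi-Young's functions $\Phi$, following work on the entropic case [2] and the quadratic case [9]. Their main theorem is strong duality with primal attainment [7, Theorem 3.1]. It comes with a criterion for solvability of (P) [7, Theorem 3.4] and with existence of dual solutions for $\Phi(t)=t^p/p$, $p\ge2$ [7, Proposition 3.10 and Theorem 3.11]. We prove all three results.

The duality proofs in [2, 7, 8] rest on Fenchel–Rockafellar duality between continuous functions and Radon measures, and on Rockafellar's theorem on conjugates of integral functionals [13]. More general frameworks are developed in [6, 11]. Our proof needs no topological dual space, no theory of normal integrands and no weak compactness. It uses the Hahn–Banach, Radon–Nikodym and monotone convergence theorems. Obtaining measures with given marginals from the Hahn–Banach theorem is a classical idea, see [15], and [4] for unregularized transport. The observation that an everywhere finite integral functional excludes singular parts goes back to [14]. Here it is checked by testing with indicator functions.

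One hypothesis needs care. As printed, [7, Theorem 3.1] is missing a growth condition, and the extended version [8] assumes that $\Phi$ is superlinear and $c$ is continuous. We use the weaker condition (A) below, and show that the printed theorem is false whenever (A) fails.

Dual existence is the longer part of the earlier work. In [7, 8, 9], the dual objective is extended to measures, weak-$*$ lower semicontinuity is proved, singular parts of the limit are removed, and regularity is obtained in a separate argument. For $p=2$, Nutz [10] instead approximates (P) by problems with finitely many constraints and analyzes limits of sums $f_k(x_1)+g_k(x_2)$. Shorter proofs are known when the reference measure is $\mu_1\otimes\mu_2$ [1, 3]. They improve an optimizing sequence by a generalized $c$-transform, which makes it uniformly bounded. For the Lebesgue measure there is no such bound, since dual solutions can be unbounded [10, Section 2].

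We also improve an optimizing sequence, but by the explicit map $\alpha\mapsto\max(\alpha,-K)$. The choice of $K$ adapts the proof of [9, Theorem 2.10], where a solution that has already been constructed is bounded from below (see also [10, Lemma 5.1]). The new point is that a single $K$ works on a whole sublevel set. The estimate can therefore be used before a solution is known, and the passage through measures disappears.

Section 2 collects notation. Section 3 contains the duality theorem, followed by the existence results for the primal and the predual problem.

## 2 Young's Functions & Their Conjugates

We write $|E|$ for Lebesgue measure and $t_+:=\max(t,0)$. For functions $f$ on $\Omega_1$ and $g$ on $\Omega_2$, we set $(f\oplus g)(x):=f(x_1)+g(x_2)$ and $(f\otimes g)(x):=f(x_1)g(x_2)$.

Throughout, $\Phi:[0,\infty)\to\mathbb R\cup\{\infty\}$ is convex, lower semicontinuous and bounded from below, with $\Phi(0)\le0$. Every quasi-Young's function in the sense of [7] has these properties. We call $\Phi$ *superlinear* if $\Phi(t)/t\to\infty$ as $t\to\infty$.

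**Definition 2.1 (Orlicz spaces).** For a set $U$ of finite measure, $L^\Phi(U)$ consists of the measurable functions $f$ with $\int_U\Phi_+(\varepsilon|f|)\,dx<\infty$ for some $\varepsilon>0$. For quasi-Young's functions, these are the functions of finite Luxemburg norm.

Let $\tilde\Phi$ be the extension of $\Phi$ by $\infty$ to $t<0$, let $\tilde\Phi^*$ be its convex conjugate, and put
$$
\psi(x,s):=\gamma\,\tilde\Phi^*\Big(\frac{s-c(x)}{\gamma}\Big)=\sup_{t\ge0}\big(st-c(x)t-\gamma\Phi(t)\big).
$$
The function $\psi$ is nonnegative, and it is convex and nondecreasing in $s$. Biconjugation on the real line gives
$$
c(x)t+\gamma\Phi(t)=\sup_{s\in\mathbb R}\big(st-\psi(x,s)\big),\qquad t\ge0. \tag{2.1}
$$
Rational $s$ suffice in (2.1), because $\psi(x,\cdot)$ is nondecreasing and any $s$ can be approached from below. Our integrability condition is
$$
\psi(\cdot,s)\in L^1(\Omega)\quad\text{for every }s\in\mathbb R. \tag{A}
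$$
The hypothesis printed in [7, Theorem 3.1] is the case $s=0$. By (2.1), that case already gives the integrand of $J$ an integrable lower bound, so $J(\pi)\in(-\infty,\infty]$ is well defined.

**Example 2.2.**

1. If $\Phi$ is superlinear and $c$ is bounded from below, then $\tilde\Phi^*$ is finite and each $\psi(\cdot,s)$ is bounded. So (A) holds, in particular in the setting of [8].
2. For $\Phi(t)=t\log t$ we have $\psi(x,s)=e^{s/\gamma}\psi(x,0)$. For $\Phi(t)=t^p/p$ with $p>1$ and $1/p+1/q=1$, we have $\psi(x,s)=\gamma^{1-q}(s-c(x))_+^q/q$. In both cases (A) is equivalent to its case $s=0$, for any $c$.

## 3 Duality & Existence of Solutions

We use the Hahn–Banach theorem in the following form [12, Theorem III.5]: *if $N$ is a real-valued convex function on a real vector space, then every linear functional $\ell$ on a subspace with $\ell\le N$ has a linear extension $L$ to the whole space with $L\le N$.*

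**Theorem 3.1 (Strong duality).** *Assume (A). Then the infimum in (P) equals*
$$
S:=\sup_{\alpha_i\in C(\Omega_i)}\ \int_{\Omega_1}\alpha_1\,d\mu_1+\int_{\Omega_2}\alpha_2\,d\mu_2-\gamma\int_\Omega\tilde\Phi^*\Big(\frac{\alpha_1\oplus\alpha_2-c}{\gamma}\Big)\,dx. \tag{P*}
$$
*If $S$ is finite, the infimum is attained.*

*Proof.* Let $B$ be the vector space of bounded Borel functions on $\Omega$. By (A),
$$
F(u):=\int_\Omega\psi(x,u(x))\,dx
$$
is finite on $B$, and it is convex and nondecreasing. On the subspace $V:=\{\alpha_1\oplus\alpha_2:\alpha_i\in C(\Omega_i)\}$ put $\ell(\alpha_1\oplus\alpha_2):=\int\alpha_1\,d\mu_1+\int\alpha_2\,d\mu_2$. This is well defined because the masses agree, and $S=\sup_V(\ell-F)\ge-F(0)$.

For a plan $\pi$ and $u\in V$, (2.1) gives $\ell(u)-F(u)=\int(u\pi-\psi(x,u))\,dx\le J(\pi)$. Hence $S\le\inf J$, and it remains to find a plan with $J(\pi)\le S$ when $S<\infty$. In that case $\ell\le S+F$ on $V$, so $\ell$ has a linear extension $L$ with
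$$
L(u)\le S+F(u)\qquad\text{for all }u\in B. \tag{3.1}
$$

*The functional $L$ is a plan.* For $0\le u\in B$, a Borel set $E$ and $s>0$, inserting $-su$ and $s\mathbf 1_E$ into (3.1) gives
$$
-sL(u)\le S+F(0),\qquad sL(\mathbf 1_E)\le S+F(0)+\int_E\psi(x,s)\,dx.
$$
Letting $s\to\infty$ in the first inequality shows that $L$ is positive. If $|E_k|\to0$, the second inequality and (A) give $\limsup_kL(\mathbf 1_{E_k})\le(S+F(0))/s$ for every $s>0$, so $L(\mathbf 1_{E_k})\to0$. The additive set function $E\mapsto L(\mathbf 1_E)$ is therefore countably additive and vanishes on null sets. Let $\pi\ge0$ be its Radon–Nikodym density.

Then $L(u)=\int u\pi\,dx$ for simple $u$. This extends to all $u\in B$ by uniform approximation, since positivity implies $|L(u)|\le L(1)\sup|u|$. As $L=\ell$ on $V$, the marginals of $\pi$ are $\mu_1$ and $\mu_2$.

*This plan is optimal.* Enumerate the rationals as $s_1,s_2,\dots$ and put
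$$
g_k(x):=\max_{j\le k}\big(s_j\pi(x)-\psi(x,s_j)\big).
$$
Let $u_k(x)$ be the first $s_j$ that attains this maximum. Then $u_k\in B$, and $\int g_k\,dx=L(u_k)-F(u_k)\le S$ by (3.1). By (2.1), the integrable functions $g_k$ increase to $c\pi+\gamma\Phi(\pi)$. Monotone convergence gives $J(\pi)\le S$. $\square$

**Remark 3.2.** The same argument applies with $V=C(\Omega)$ and with $\ell$ given by any signed Radon measure $\nu$. It shows that the conjugate of $F|_{C(\Omega)}$ at $\nu$ is $J(\pi)$ if $\nu$ has a density $\pi\ge0$, and is $\infty$ otherwise. Thus (P) is the Fenchel dual of (P\*), which is the meaning of "predual" in [7].

No valid case of [7, Theorem 3.1] is lost by assuming (A).

**Proposition 3.3.** *Suppose that $\psi(\cdot,0)$ is integrable but (A) fails. Then there are marginals for which $S$ is finite and the infimum in (P) is $\infty$.*

*Proof.* Choose $s$ with $\int_\Omega\psi(x,s)\,dx=\infty$. By compactness, there is a point $z\in\Omega$ such that this integral is infinite over every relative neighborhood of $z$. Hence $F(u)=\infty$ for every continuous $u$ with $u(z)>s$. Let $\mu_i$ be the Dirac measure at $z_i$. Then $\ell(u)=u(z)$, so $-F(0)\le S\le s$. But no density has these marginals. $\square$

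**Example 3.4.** Smooth marginals do not remove the need for a growth condition. Take $\Phi(t)=t$, $c(x)=|x_1-x_2|$ and uniform marginals on $[0,1]$, so that $\psi(\cdot,0)=0$. Every plan has $J(\pi)>\gamma$. The uniform density on $k$ diagonal squares of side $1/k$ has $J(\pi)\le\gamma+1/k$. So the infimum is finite and is not attained.

### 3.1 Solutions of the Primal Problem

Theorem 3.1 reduces solvability of (P) to the existence of one plan of finite value. Minimizers are always understood to have finite value.

**Theorem 3.5.** *Let $c$ be bounded, let $\Phi$ be finite and superlinear, and suppose that*
$$
f\otimes g\in L^\Phi(\Omega)\quad\text{for all }f\in L^\Phi(\Omega_1),\ g\in L^\Phi(\Omega_2). \tag{3.2}
$$
*Then (P) has a minimizer if and only if $\mu_i\in L^\Phi(\Omega_i)$ for $i=1,2$. Every minimizer lies in $L^\Phi(\Omega)$, and there is at most one if $\Phi$ is strictly convex.*

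*Proof.* Condition (A) holds, and a plan has finite value exactly when $\int\Phi_+(\pi)\,dx<\infty$. Such a plan lies in $L^\Phi(\Omega)$, and Jensen's inequality gives
$$
\int_{\Omega_1}\Phi_+\Big(\frac{\mu_1}{|\Omega_2|}\Big)\,dx_1\le\frac1{|\Omega_2|}\int_\Omega\Phi_+(\pi)\,dx<\infty.
$$
The same holds with the indices exchanged, which proves necessity.

Conversely, let $\mu_i\in L^\Phi(\Omega_i)$ have mass $m$. By (3.2), the plan $\pi:=(\mu_1\otimes\mu_2)/m$ lies in $L^\Phi(\Omega)$. By Theorem 3.1, it suffices to show that $\int\Phi_+(\pi)\,dx<\infty$. This is immediate for $t\log t$ and $t^p/p$, and in general it follows from a second use of (3.2).

Since Lebesgue measure has no atoms, there is $f\ge0$ on $\Omega_1$ with the same distribution as $\pi$, both taken with respect to normalized Lebesgue measure. There are also disjoint sets $E_k\subset\Omega_2$ of positive measure with $\sum_k\Phi_+(k)|E_k|<\infty$. Both $f$ and $g:=\sum_kk\mathbf 1_{E_k}$ are in $L^\Phi$, so $\Phi_+(\varepsilon f\otimes g)$ is integrable for some $\varepsilon>0$. Restrict to $\Omega_1\times E_k$ with $\varepsilon k\ge1$. As $\Phi_+$ is nondecreasing, $\Phi_+(f)$ is integrable, and hence so is $\Phi_+(\pi)$.

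Finally, if $\Phi$ is strictly convex, the midpoint of two different minimizers would have a smaller value. $\square$

**Remark 3.6.** In [7, Theorem 3.4], condition (3.2) is printed inside the equivalence. We read it as a hypothesis, as in [8, Theorem 3.4], where $c$ is continuous. Finiteness of $\Phi$ cannot be dropped. If $\Phi=0$ on $[0,1/2]$ and $\Phi=\infty$ elsewhere, then $L^\Phi=L^\infty$ and (3.2) holds, but uniform marginals on $[0,1]$ admit no plan of finite value.

### 3.2 Solutions of the Predual Problem

Now let $\Phi(t)=t^p/p$ with $1<p<\infty$ and $1/p+1/q=1$. The following assumption is that of [7, Assumption 3.6], except that $c$ need not be continuous.

**Assumption 3.7.** The cost satisfies $c\in L^q(\Omega)$ and $c\ge c^\dagger>-\infty$. The marginals are probability densities $\mu_i\in L^p(\Omega_i)$ with $\mu_i\ge\delta>0$ a.e.

Call $(\alpha_1,\alpha_2)\in L^1(\Omega_1)\times L^1(\Omega_2)$ *admissible* if $(\alpha_1\oplus\alpha_2-c)_+\in L^q(\Omega)$. The relaxed form of (P\*) in [7] is to minimize
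$$
\Lambda(\alpha_1,\alpha_2):=\frac1q\big\|(\alpha_1\oplus\alpha_2-c)_+\big\|_q^q-\gamma^{q-1}\int_{\Omega_1}\alpha_1\,d\mu_1-\gamma^{q-1}\int_{\Omega_2}\alpha_2\,d\mu_2 \tag{P†}
$$
over all admissible pairs. For such a pair, $(\alpha_1\oplus\alpha_2)_+\in L^q(\Omega)$. Fixing one variable by Fubini's theorem shows that $(\alpha_i)_+\in L^q(\Omega_i)$. So $\Lambda$ is well defined, with values in $(-\infty,\infty]$.

Replacing $(c,\alpha_1,\alpha_2)$ by $(c-c^\dagger,\alpha_1-c^\dagger,\alpha_2)/\gamma$ and $\gamma$ by $1$ changes $\Lambda$ only by a positive factor and an additive constant. We may therefore assume that $\gamma=1$ and $c\ge0$, so that $\Lambda(0,0)=0$.

Call a pair *balanced* if $\int\alpha_1\,d\mu_1=\int\alpha_2\,d\mu_2$, a normalization also used in [5]. Any pair of finite value can be balanced by a shift $(\alpha_1+t,\alpha_2-t)$, which leaves $\Lambda$ unchanged. We first bound the positive parts of a balanced pair and then cut off its negative parts.

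**Lemma 3.8.** *Let Assumption 3.7 hold, with $\gamma=1$ and $c\ge0$. There are constants $R,K>0$ such that every balanced admissible pair with $\Lambda(\alpha_1,\alpha_2)\le0$ has the following properties.*

1. *$\|(\alpha_i)_+\|_q\le R$ for $i=1,2$.*
2. *The truncations $\beta_i:=\max(\alpha_i,-K)$ satisfy*
$$
\Lambda(\beta_1,\beta_2)\le\Lambda(\alpha_1,\alpha_2)-\frac\delta2\big(\|\beta_1-\alpha_1\|_1+\|\beta_2-\alpha_2\|_1\big). \tag{3.3}
$$

*Proof.* 1. Let $w:=(\alpha_1\oplus\alpha_2-c)_+$, and let $a$ be the common value of the integrals $\int\alpha_i\,d\mu_i$. Since $\Lambda(\alpha_1,\alpha_2)\le0$ and $\alpha_1\oplus\alpha_2\le w+c$, Hölder's inequality gives
$$
\frac1q\|w\|_q^q\le2a=\int_\Omega(\alpha_1\oplus\alpha_2)(\mu_1\otimes\mu_2)\,dx\le\big(\|w\|_q+\|c\|_q\big)\|\mu_1\|_p\|\mu_2\|_p.
$$
Hence $a\ge0$ and, because $q>1$, the norm $\|w\|_q$ is bounded in terms of the data. Integrating in $x_2$ only, we get for a.e. $x_1$
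$$
\alpha_1(x_1)\le\alpha_1(x_1)+a=\int_{\Omega_2}\big(\alpha_1(x_1)+\alpha_2\big)\,d\mu_2\le\|(w+c)(x_1,\cdot)\|_q\,\|\mu_2\|_p.
$$
Thus $\|(\alpha_1)_+\|_q\le\|w+c\|_q\|\mu_2\|_p$. Together with the symmetric estimate for $\alpha_2$, this gives $R$.

2. Put $K:=2R^q/\delta$. Wherever $\beta_1\ne\alpha_1$ we have $\beta_1=-K$. Convexity of $t\mapsto t_+^q/q$ and $c\ge0$ therefore give, pointwise on $\Omega$,
$$
\frac1q(\beta_1\oplus\alpha_2-c)_+^q-\frac1q(\alpha_1\oplus\alpha_2-c)_+^q\le(\beta_1-\alpha_1)\otimes(\alpha_2-K)_+^{q-1}.
$$
Since $(t-K)_+^{q-1}\le t_+^q/K$, the integral of the right-hand side is at most
$$
\frac{R^q}{K}\|\beta_1-\alpha_1\|_1=\frac\delta2\|\beta_1-\alpha_1\|_1.
$$
On the other hand, $\int(\beta_1-\alpha_1)\,d\mu_1\ge\delta\|\beta_1-\alpha_1\|_1$. So $(\beta_1,\alpha_2)$ is admissible, and
$$
\Lambda(\beta_1,\alpha_2)\le\Lambda(\alpha_1,\alpha_2)-\frac\delta2\|\beta_1-\alpha_1\|_1.
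$$
The only bound used in this step was $\|(\alpha_2)_+\|_q\le R$. As $(\beta_1)_+=(\alpha_1)_+$, the same step applies to the second component of $(\beta_1,\alpha_2)$, which proves (3.3). $\square$

**Theorem 3.9.** *Let Assumption 3.7 hold and let $1<p<\infty$. Then (P†) has a solution. For every solution $(\bar\alpha_1,\bar\alpha_2)$, each $\bar\alpha_i$ lies in $L^q(\Omega_i)$ and is essentially bounded from below.*

*Proof.* Normalize to $\gamma=1$ and $c\ge0$. Take a balanced minimizing sequence with $\Lambda\le0$ and truncate it at $-K$. By Lemma 3.8, the new sequence is still minimizing, and it is bounded in the reflexive space $L^q(\Omega_1)\times L^q(\Omega_2)$. All pairs in this space are admissible. On it, $\Lambda$ is finite, convex and continuous, hence weakly lower semicontinuous. The weak limit of a subsequence therefore solves (P†).

Now take any solution and balance it. By minimality, (3.3) forces $\bar\alpha_i\ge-K$ a.e., and part 1 of the lemma gives $(\bar\alpha_i)_+\in L^q(\Omega_i)$. Undoing the shift only adds constants. $\square$

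**Remark 3.10.** Continuous functions are dense in $L^q$, so the minimum in (P†) equals $-\gamma^{q-1}S$. Thus the relaxation does not change the value of the predual problem. Moreover, the proofs of Theorems 3.1 and 3.9 remain valid word for word if Lebesgue measure is replaced by a product $\lambda_1\otimes\lambda_2$ of finite Borel measures, as in [8].

## References

[1] E. Bayraktar, S. Eckstein and X. Zhang. Stability and sample complexity of divergence regularized optimal transport. arXiv:2212.00367.

[2] C. Clason, D. A. Lorenz, H. Mahler and B. Wirth. Entropic regularization of continuous optimal transport problems. arXiv:1906.01333.

[3] S. Di Marino and A. Gerolin. Optimal transport losses and Sinkhorn algorithm with general convex regularization. arXiv:2007.00976.

[4] D. A. Edwards. A simple proof in Monge–Kantorovich duality theory. *Studia Math.* 200, 2010.

[5] J. Korman, R. J. McCann and C. Seis. Dual potentials for capacity constrained optimal transport. arXiv:1307.7774.

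[6] C. Léonard. Minimizers of energy functionals. *Acta Math. Hungar.* 93:281–325, 2001.

[7] D. Lorenz and H. Mahler. Orlicz-space regularization for optimal transport and algorithms for quadratic regularization. arXiv:1909.06082.

[8] D. Lorenz and H. Mahler. Orlicz space regularization of continuous optimal transport problems. arXiv:2004.11574.

[9] D. A. Lorenz, P. Manns and C. Meyer. Quadratically regularized optimal transport. arXiv:1903.01112.

[10] M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.

[11] T. Pennanen and A.-P. Perkkiö. Convex duality in nonlinear optimal transport. arXiv:1710.10981.

[12] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis.* Academic Press, revised edition, 1980.

[13] R. T. Rockafellar. Integrals which are convex functionals. *Pacific J. Math.* 24:525–539, 1968.

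[14] R. T. Rockafellar. Integrals which are convex functionals, II. *Pacific J. Math.* 39:439–469, 1971.

[15] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36:423–439, 1965.
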